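\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Pole selection for Wiener-Schetzen models of square-integrable\\ systems from paired Gaussian experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wiener-Schetzen model is a bank of orthonormal filters followed by a static function. For a Wiener system, the poles of the filters can usually be read from the best linear approximation. For other systems, that choice can be poor. This paper selects poles for any causal, time-invariant system with finite output power under white Gaussian excitation. Each new pole maximizes a correlation between two experiments whose inputs look identical to the current bank. Let $E_n$ be the least mean-square error attainable with $n$ poles and an arbitrary static function, and let $\nu(L)$ be the sensitivity of the output to an input perturbation of power $2e^{-L}$. For unit output power, we prove that $O(nL(1/\epsilon+\log(1/\delta)))$ selected poles, followed by their best static function, give an error of at most $(1+\epsilon)(E_n+\nu(L))+\delta$. For a Volterra system of degree $Q$, one can take $L=\log(4Q)$ and omit $\nu(L)$. The guarantee extends to finite data with output and process noise, if the experiments are conditionally independent, the fourth moment of the output is at most one, and the $n$ competing poles have modulus at most $1-1/d$. The number of experiments is polynomial in $n$, $L$, $\log d$, $1/\epsilon$, and $1/\delta$. With independent Gaussian records instead, every method needs in the worst case a number of samples exponential in $L$.
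\end{abstract}

\section{Introduction}

Many nonlinear systems can be approximated by a bank of linear filters followed by a static function \citep{Wiener1958,Boyd1985}. When the filters are rational orthonormal basis functions (OBFs) \citep{Heuberger2005}, this is called a Wiener-Schetzen model. Once the poles of the OBFs are fixed, only a static regression remains. The number of filters needed, however, depends strongly on the poles.

\citet{Tiels2014} analyze this choice for a Wiener system with rational dynamics and a polynomial nonlinearity. They estimate the poles from the best linear approximation (BLA), and show that repeating the estimated poles quickly removes the effect of the estimation error. Their argument works because the BLA of a Wiener system is proportional to its linear block. Yet the main attraction of the Wiener-Schetzen model is that it needs no knowledge of the structure of the system \citep{Schoukens2017}. For a general system there are no true poles to estimate, and the BLA may even be zero. We therefore ask whether one can find, with few experiments, poles that are almost as good as the best $n$ poles for an \emph{arbitrary} system.

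Several methods tune the poles when Volterra kernels or data are available. \citet{Campello2004} and \citet{daRosa2007} minimize bounds on the truncation error for Laguerre and Kautz functions. \citet{Kibangou2005} treat second-order kernels, and \citet{daRosa2009} compute gradients for a local search. \citet{Reiter2025} give interpolation conditions for the optimal reduction of systems with a quadratic output. For linear systems, poles can be added greedily \citep{Qian2011,Mi2012}. As far as we know, none of these methods has been shown to compete with the best $n$ poles for a general nonlinear system.

A related static problem is to find a few linear combinations of Gaussian variables that explain a given function. The usual tool is the second moment of the gradient \citep{Zahm2020}. Algorithms that query the function have costs that are independent of, or polynomial in, the number of variables, but they grow at least polynomially with a Lipschitz constant or a surface area \citep{De2019,Diakonikolas2024}. The gradient has a basic weakness here. It counts a Hermite term once for every factor that lies outside the bank, so it can overstate the error of a degree-$Q$ system by a factor $Q$.

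We divide the contribution of each term by its number of factors outside the \emph{current} bank. This has two consequences. First, the resulting criterion controls the decrease of a potential that exceeds the model error only by a factor of order $\log Q$. Second, the criterion can be measured from pairs of experiments with a variance of order $\log^2 Q$, without estimating any kernel or nonlinearity. In a slightly damped form, the construction needs no finite degree at all.

This paper makes three contributions, all for white Gaussian excitation:
\begin{itemize}
\item a pole selection rule with an oracle inequality for every square-integrable system. It matches the best $n$ poles, up to a tolerance, using more poles by a factor that is only logarithmic in the degree or in the sensitivity of the system (Theorem~\ref{thm:main}, Corollary~\ref{cor:rates});
\item a finite-data guarantee under output and process noise with a finite fourth moment. The number of experiments is polynomial in $n$, and polylogarithmic in the degree and in the time constants of the competing poles (Theorem~\ref{thm:data});
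\item a lower bound, which shows that independent records can be exponentially more expensive than paired experiments (Theorem~\ref{thm:lower}).
\end{itemize}
These results concern the choice of the dynamics. The cost of the final static regression is not included in them.

Section~\ref{sec:setup} fixes the setup. Section~\ref{sec:proc} gives the procedure and its analysis when the criterion is known exactly, and Section~\ref{sec:noise} treats finitely many noisy experiments. Section~\ref{sec:ill} contains two analytical examples, the second of which is the lower bound. Section~\ref{sec:concl} concludes.

\section{Setup}
\label{sec:setup}

After some notation, we describe the systems, the model, and the paired excitation.

\subsection{Notation}

The open unit disc is $\D$. The Hardy space $H^2$ consists of the series $v(q)=\sum_{l\ge0}v_lq^l$ with $\|v\|^2=\sum_l|v_l|^2<\infty$. We call $v$ real if its coefficients are real. The normalized reproducing kernels are
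\[
k_\lambda(q)=\frac{\sqrt{1-|\lambda|^2}}{1-\bar\lambda q},\qquad
\langle v,k_\lambda\rangle=\sqrt{1-|\lambda|^2}\,v(\lambda),\qquad\lambda\in\D .
\]
For an input history $u=(u(0),u(-1),\ldots)$, we write $v\cdot u=\sum_{l\ge0}v_lu(-l-1)$. This is the output at time $0$ of the filter $z^{-1}v(z^{-1})$. The Hermite polynomials, orthonormal for the standard normal law, are $h_0,h_1,\ldots$ For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsection{The nonlinear system}

\begin{assumption}
\label{as:input}
The input is white Gaussian noise with zero mean and unit variance.
\end{assumption}

\begin{assumption}
\label{as:system}
The system has one input and one output, is causal and time-invariant, and operates in steady state with $\E\,y(0)^2<\infty$.
\end{assumption}

The target of the identification is $S(u)=\E[y(0)\mid u]$. Noise may thus enter anywhere in the system. No structure, continuity, or rate of memory decay is imposed.

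The procedure has one tuning parameter $L\ge1$. Throughout, $r_L=1-e^{-L}$, and $u'$ is an independent copy of $u$.

\begin{definition}
The sensitivity of the system at resolution $L$ is
\[
\nu(L)=\tfrac12\,\E\Big|S(u)-S\Big(r_Lu+\sqrt{1-r_L^2}\,u'\Big)\Big|^2 .
\]
\end{definition}

Let $S_p$ be the term of degree $p$ in the Wiener-Hermite expansion of $S$ \citep{Cameron1947}. Standard normal variables $a,b$ with correlation $r$ satisfy
\begin{equation}
\label{eq:mehler}
\E[h_p(a)h_{p'}(b)]=r^p\,\delta_{pp'} ,
\end{equation}
so that $\nu(L)=\sum_p(1-r_L^p)\|S_p\|_2^2$. Hence $\nu(L)\to0$ for \emph{every} system as $L\to\infty$. The decay is usually exponential. Since $1-r_L^p\le pe^{-L}$, we have $\nu(L)\le Qe^{-L}\|S\|_2^2$ if $S$ has degree $Q$, and $\nu(L)\le e^{-L}\,\E\|\nabla S\|^2$ if $S$ has a square-integrable gradient. A Wiener system with a sign nonlinearity has $\nu(L)=\frac2\pi\arccos r_L\le e^{-L/2}$.

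\subsection{The Wiener-Schetzen model}

A \emph{pole set} $\Xi=\{\xi_1,\ldots,\xi_m\}$ is a finite multiset in $\D$ that is closed under complex conjugation. Its OBFs are $F_0(z)=1$ and
\[
F_l(z)=\frac{\sqrt{1-|\xi_l|^2}}{z-\xi_l}\prod_{i<l}\frac{1-\bar\xi_iz}{z-\xi_i},\qquad l=1,\ldots,m .
\]
The model output is $g(x_0(t),\ldots,x_m(t))$, with $x_l=F_lu$. Define
\[
B_\Xi(q)=\prod_{\xi\in\Xi}\frac{q-\xi}{1-\bar\xi q},\qquad K_\Xi=H^2\ominus B_\Xi H^2,
\]
and let $P_\Xi$ be the orthogonal projection on the $m$-dimensional space $K_\Xi$. The outputs of the bank at time $0$ carry the same information as $u(0)$ and the variables $v\cdot u$, $v\in K_\Xi$. Since $B_\Xi$ is real, both $K_\Xi$ and $B_\Xi H^2$ have real orthonormal bases. Write $\Xi+\Gamma$ for the union of two pole sets, with multiplicities added. We use the standard identities
\begin{equation}
\label{eq:split}
K_{\Xi+\Gamma}=K_\Xi\oplus B_\Xi K_\Gamma,\qquad
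\|P_\Xi k_\lambda\|^2=1-|B_\Xi(\lambda)|^2 .
\end{equation}
The inequality $1-\prod_i t_i\le\sum_i(1-t_i)$ for $t_i\in[0,1]$ also gives
\begin{equation}
\label{eq:blaschke}
1-|B_\Xi(\lambda)|^2\le\sum_{\xi\in\Xi}\frac{(1-|\lambda|^2)(1-|\xi|^2)}{|1-\bar\xi\lambda|^2}.
\end{equation}

\begin{definition}
The error of a pole set is
\[
E(\Xi)=\min_g\E|S(u)-g(x_0(0),\ldots,x_m(0))|^2,
\]
where $g$ ranges over all measurable functions. For $n\ge1$ and $1\le d\le\infty$, $E_{n,d}$ is the infimum of $E(\Gamma)$ over the pole sets $\Gamma$ with at most $n$ poles, all of modulus at most $1-1/d$. We put $E_n=E_{n,\infty}$.
\end{definition}

Adding poles never increases the error. The number $d$ bounds the time constants of the competing models, and places no restriction on the system.

\subsection{Paired excitation}

Given $\Xi$ and $0\le r<1$, we construct a second input history $u_r$. Let $P$ be the orthogonal projection of histories that keeps the sample at time $0$ and acts as $P_\Xi$ on the past samples. It has finite rank, so $Pu$ is well defined. Put
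\begin{equation}
\label{eq:pair}
u_r=Pu+(I-P)\big(ru+\sqrt{1-r^2}\,u'\big).
\end{equation}
Then $u_r$ is again white Gaussian noise of unit variance. At time $0$, the bank gives the same outputs for $u$ and $u_r$. In every direction that the bank does not see, the two inputs have correlation $r$. The case $r=0$ is the design used to estimate variance-based sensitivity indices \citep{Sobol2001}.

\section{Identification procedure (exact criterion)}
\label{sec:proc}

For a candidate pole $\lambda\in\D$, let $x=(B_\Xi k_\lambda)\cdot u$ and $x'=(B_\Xi k_\lambda)\cdot u'$. Up to conjugation, these are the responses to $u$ and $u'$ of the OBF that $\lambda$ would add to the bank. Define the selection criterion
\begin{equation}
\label{eq:J}
\begin{aligned}
J_\Xi(\lambda)&=\int_0^{r_L}\E\big[S(u)S(u_r)Z_r(\lambda)\big]\frac{\dd r}{1-r^2},\\
Z_r(\lambda)&=\sqrt{1-r^2}\,\re(x\,\overline{x'})-r\,(|x'|^2-1).
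\end{aligned}
\end{equation}
The procedure starts from any pole set $\Xi_0$, for instance the empty set or the poles of the BLA. For $j=0,1,\ldots$ it repeats the first two of the following steps, and it ends with the third.
\begin{enumerate}
\item Measure $J_{\Xi_j}$ with paired experiments.
\item Choose a maximizer $\lambda_j$. Form $\Xi_{j+1}$ by adding $\lambda_j$, and also $\bar\lambda_j$ if $\lambda_j$ is not real.
\item Estimate the static function on the final bank.
\end{enumerate}

\subsection{Measure the criterion}

Progress will be measured by the potential
\[
\Phi(\Xi)=\int_0^{r_L}\frac{\E|S(u)-S(u_r)|^2}{2(1-r)}\dd r .
\]
The error itself is not suited for this purpose. If $S$ is a product of the outputs of several orthogonal filters, capturing only some of them leaves the error unchanged. The potential does decrease in that case.

\begin{lemma}
\label{lem:W}
Under Assumptions~\ref{as:input} and~\ref{as:system}, every pole set $\Xi$ satisfies $0\le\Phi(\Xi)\le L\,E(\Xi)$. Moreover, there is a positive semidefinite operator $W$ on $H^2$ such that
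\[
J_\Xi(\lambda)=\langle Wk_\lambda,k_\lambda\rangle,\qquad\tr W\le E(\Xi),
\]
and, for every pole set $\Gamma$,
\begin{equation}
\label{eq:sandwich}
E(\Xi)-E(\Gamma)-\nu(L)\le\tr(WP_\Gamma)\le\Phi(\Xi)-\Phi(\Xi+\Gamma).
\end{equation}
If $S$ has degree at most $Q$, the left side can be replaced by $r_L^Q\,(E(\Xi)-E(\Gamma))$.
\end{lemma}

\begin{proof}
\emph{Hermite coordinates.} Take a real orthonormal basis $e_1,e_2,\ldots$ of $H^2$, each element of which lies in $K_\Xi$ or in $B_\Xi H^2$. The variables $z_0=u(0)$ and $z_i=e_i\cdot u$ are independent standard normals that determine $u$. Hence
\[
S=\sum_\alpha c_\alpha h_\alpha,\qquad h_\alpha(u)=\prod_{i\ge0}h_{\alpha_i}(z_i),
\]
with convergence in $L^2$. Let $|\alpha|$ be the total degree, and let $|\alpha|_\Xi=\sum_{i\ge1:\,e_i\perp K_\Xi}\alpha_i$ be the degree outside the bank. Conditioning on the bank retains exactly the terms with $|\alpha|_\Xi=0$. Together with \eqref{eq:mehler}, this gives
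\[
E(\Xi)=\sum_{|\alpha|_\Xi\ge1}c_\alpha^2,\qquad
\E[S(u)S(u_r)]=\sum_\alpha c_\alpha^2\,r^{|\alpha|_\Xi}.
\]
Put $w(0)=0$ and $w(p)=\int_0^{r_L}r^{p-1}\dd r=r_L^p/p$ for $p\ge1$. Integrating $(1-r^p)/(1-r)=1+\cdots+r^{p-1}$, we find
\begin{equation}
\label{eq:Phi}
\Phi(\Xi)=\sum_\alpha c_\alpha^2\sum_{p=1}^{|\alpha|_\Xi}w(p).
\end{equation}
Since $\sum_{p\ge1}w(p)=-\log(1-r_L)=L$, the bounds on $\Phi$ follow.

\emph{The operator.} For real $v\in B_\Xi H^2$, let
\[
s_v=v\cdot\big(\sqrt{1-r^2}\,u-ru'\big),\qquad s'_v=v\cdot u'.
\]
Both are normal with variance $\|v\|^2$. The variable $s'_v$ is independent of $u$. The variable $s_v$ is uncorrelated with $u_r$, and hence independent of it. For $X,Y\in L^2$, the Cauchy-Schwarz inequality therefore gives
\begin{equation}
\label{eq:bounded}
\E\big|X(u)s'_{\tilde v}\;Y(u_r)s_v\big|\le\|X\|_2\|Y\|_2\|v\|\|\tilde v\| .
\end{equation}
It follows that
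\[
\mathcal W(v)=\int_0^{r_L}\E\big[S(u)S(u_r)(s_vs'_v+r\|v\|^2)\big]\frac{\dd r}{1-r^2}
\]
is a bounded quadratic form. Let $W$ be the real symmetric operator on $H^2$ with $\langle Wf,f\rangle=\mathcal W(B_\Xi f)$ for real $f$. Adding the values of $\mathcal W$ at the real and imaginary parts of $B_\Xi k_\lambda$ gives $\langle Wk_\lambda,k_\lambda\rangle=J_\Xi(\lambda)$.

Now take $v=e_i\perp K_\Xi$, and put $a=e_i\cdot u$ and $b=e_i\cdot u_r$. Then $s_v=(a-rb)/\sqrt{1-r^2}$ and $s'_v=(b-ra)/\sqrt{1-r^2}$. The joint density $\varphi_r$ of $(a,b)$ satisfies
\[
\frac{\partial}{\partial r}\log\varphi_r(a,b)=\frac{r}{1-r^2}+\frac{(a-rb)(b-ra)}{(1-r^2)^2}=\frac{s_vs'_v+r}{1-r^2}.
\]
Differentiate \eqref{eq:mehler} with respect to the correlation, as in \citet{Price1958}, and use the independence of the different coordinates. This yields
\[
\E\big[h_\alpha(u)h_\beta(u_r)(s_vs'_v+r)\big]=\delta_{\alpha\beta}\,(1-r^2)\,\alpha_i\,r^{|\alpha|_\Xi-1},
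\]
where the right side is zero if $\alpha_i=0$. By \eqref{eq:bounded} we may sum over the expansion of $S$, and we obtain
\begin{equation}
\label{eq:diag}
\mathcal W(e_i)=\sum_\alpha c_\alpha^2\,\alpha_i\,w(|\alpha|_\Xi).
\end{equation}
Any real unit vector of $B_\Xi H^2$ can be taken as a basis element, so $W$ is positive semidefinite. Summing \eqref{eq:diag} over $i$ gives $\tr W=\sum_{|\alpha|_\Xi\ge1}c_\alpha^2r_L^{|\alpha|_\Xi}\le E(\Xi)$.

\emph{The two inequalities.} By \eqref{eq:split}, the basis can be chosen so that it contains a basis of $B_\Xi K_\Gamma$. It is then adapted to both $\Xi$ and $\Xi+\Gamma$. Summing \eqref{eq:diag} over that part of the basis gives
\begin{equation}
\label{eq:trace}
\tr(WP_\Gamma)=\sum_\alpha c_\alpha^2\big(|\alpha|_\Xi-|\alpha|_{\Xi+\Gamma}\big)\,w(|\alpha|_\Xi).
\end{equation}
Since $w(p)$ decreases for $p\ge1$, comparison with \eqref{eq:Phi} proves the upper bound in \eqref{eq:sandwich}. For the lower bound, keep in \eqref{eq:trace} only the indices in $\mathcal A=\{\alpha:|\alpha|_\Xi\ge1,\ |\alpha|_{\Xi+\Gamma}=0\}$. Then
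\[
\tr(WP_\Gamma)\ge\sum_{\alpha\in\mathcal A}c_\alpha^2r_L^{|\alpha|},\qquad
\sum_{\alpha\in\mathcal A}c_\alpha^2=E(\Xi)-E(\Xi+\Gamma)\ge E(\Xi)-E(\Gamma).
\]
The general bound follows from $\sum_\alpha c_\alpha^2(1-r_L^{|\alpha|})=\nu(L)$, and the bound for degree $Q$ from $r_L^{|\alpha|}\ge r_L^Q$.
\end{proof}

As $W$ is compact and $k_\lambda$ tends weakly to zero when $|\lambda|\to1$, the continuous function $J_\Xi\ge0$ attains its maximum in $\D$.

\begin{remark}
Apart from the damping by $r_L$, \eqref{eq:diag} shares the power of each term equally among its factors outside the bank. Shapley effects share variance among input variables in the same way \citep{Owen2014}. Here the shares are recomputed whenever the bank grows.
\end{remark}

\begin{remark}
For a Wiener system $S=f(v_{*}u(0)+v\cdot u)$, \eqref{eq:diag} vanishes in all directions orthogonal to $v$. Hence $J_\Xi(\lambda)$ is proportional to $|\langle v,B_\Xi k_\lambda\rangle|^2$, and the rule reduces to that of \citet{Qian2011} applied to the hidden linear block. The factor is positive whenever $E(\Xi)>0$, even if the BLA is zero.
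\end{remark}

\subsection{Add a pole}

The left side of \eqref{eq:sandwich} involves $n$ poles at once. The next lemma shows that a single pole collects a share of order $1/n$, even if the $n$ poles are clustered or repeated. Put
\[
\D_{n,d}=\{\lambda\in\D:\ 1-|\lambda|^2\ge1/(4nd)\},
\]
so that $\D_{n,\infty}=\D$.

\begin{lemma}
\label{lem:pole}
Let $W$ be a bounded positive semidefinite operator on $H^2$. Let $\Gamma$ have at most $n$ poles, all of modulus at most $1-1/d$. Then
\[
\tr(WP_\Gamma)\le90\,n\sup_{\lambda\in\D_{n,d}}\langle Wk_\lambda,k_\lambda\rangle .
\]
\end{lemma}

The proof is in Appendix~\ref{app:pole}. For $W$ of rank one and $d=\infty$, the lemma is, up to the constant, dual to a Bernstein inequality of \citet{Pekarskii1985}. Our proof uses area integrals of the kind studied by \citet{Dynkin1997}.

\subsection{Estimate the static function}

After a unitary change of basis, the outputs of the final bank at any one time are independent standard normals. The static function can thus be fitted by regression on Hermite polynomials, as in \citet{Tiels2014}, or by any other static method. By orthogonality, its mean-square error on a new input is $E(\Xi)$ plus its squared distance to the best static function. The main result bounds the first term. It allows a tolerance $\eta$ in the maximization, which is needed in Section~\ref{sec:noise}.

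\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:input} and~\ref{as:system} hold. Let $n\ge1$, $1\le d\le\infty$, $L\ge1$, and $\eta\ge0$. Suppose that $J_{\Xi_j}(\lambda_j)\ge\sup_{\D_{n,d}}J_{\Xi_j}-\eta$ at every step. Then, with $M=90nL$, for every integer $k\ge1$,
\begin{equation}
\label{eq:main}
E(\Xi_{2k})\le\Big(1+\frac Mk\Big)\big(E_{n,d}+\nu(L)+90n\eta\big)+\frac Mk\,e^{-k/M}E(\Xi_0).
\end{equation}
\end{theorem}

\begin{proof}
Write $a=E_{n,d}+\nu(L)+90n\eta$ and $\psi_j=\Phi(\Xi_j)/L$. The lower bound in \eqref{eq:sandwich} and Lemma~\ref{lem:pole}, applied to all competing $\Gamma$, give
\[
J_{\Xi_j}(\lambda_j)\ge\frac{E(\Xi_j)-E_{n,d}-\nu(L)}{90n}-\eta=\frac{E(\Xi_j)-a}{90n}.
\]
Next, let $\Gamma$ be the pole or conjugate pair added at step $j$. The unit vector $k_{\lambda_j}$ lies in $K_\Gamma$, so $J_{\Xi_j}(\lambda_j)\le\tr(WP_\Gamma)$. The upper bound in \eqref{eq:sandwich} now gives
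\begin{equation}
\label{eq:rec}
\psi_j-\psi_{j+1}\ge\frac{E(\Xi_j)-a}{M}.
\end{equation}
The remaining step is of a kind familiar from greedy approximation \citep{Barron2008}. Since $E(\Xi_j)\ge\psi_j$, we have $\psi_{j+1}-a\le(1-1/M)(\psi_j-a)$. Hence $\psi_k\le a+e^{-k/M}E(\Xi_0)$. Sum \eqref{eq:rec} over $j=k,\ldots,2k-1$. As the errors do not increase and $\psi_{2k}\ge0$,
\[
k\,(E(\Xi_{2k})-a)\le M\psi_k\le M\big(a+e^{-k/M}E(\Xi_0)\big).
\]
This is \eqref{eq:main}.
\end{proof}

With exact maximization over $\D$, the procedure does not depend on $n$. A single sequence of poles then satisfies \eqref{eq:main} for all $n$ at once. For $0<\epsilon,\delta\le1$ and $k=\lceil M\max\{1/\epsilon,\log(1/\delta)\}\rceil$, at most $4k$ added poles give
\[
E(\Xi_{2k})\le(1+\epsilon)(E_n+\nu(L))+\delta\,E(\Xi_0).
\]

\begin{corollary}
\label{cor:rates}
Under Assumptions~\ref{as:input} and~\ref{as:system}, let each $\lambda_j$ maximize $J_{\Xi_j}$ over $\D$.
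\begin{enumerate}
\item[(a)] If $S$ has degree at most $Q\ge1$ and $L=\log(4Q)$, then for all $n,k\ge1$,
\[
E(\Xi_{2k})\le\Big(1+\frac Mk\Big)E_n+\frac Mk\,e^{-k/M}E(\Xi_0),\qquad M=120\,n\log(4Q).
\]
\item[(b)] Suppose that $E_n=O(n^{-\gamma})$ and $\nu(L)=O(e^{-\tau L})$, with $\gamma,\tau>0$. Then $m$ steps with $L=\max\{1,(\gamma/\tau)\log m\}$ give $E(\Xi_m)=O\big((\log m/m)^\gamma\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $r_L^Q\ge3/4$. By the last statement of Lemma~\ref{lem:W}, \eqref{eq:rec} holds with $a=E_n$ and the stated $M$. The rest of the proof is unchanged.

(b) Let $E_n\le Cn^{-\gamma}$. Divide the steps into stages $i=0,1,\ldots$, and apply Theorem~\ref{thm:main} to stage $i$ with $n=2^i$ and $k=\lceil(\gamma+1)M\rceil$. The error $\varepsilon_i$ after stage $i$ satisfies
\[
\varepsilon_i\le2\big(C2^{-i\gamma}+\nu(L)\big)+2^{-\gamma-1}\varepsilon_{i-1},\qquad\varepsilon_{-1}=E(\Xi_0).
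\]
By induction, $\varepsilon_i\le\max\{4C,E(\Xi_0)\}\,2^{-i\gamma}+4\nu(L)$. Stages $0$ to $i$ take $O(2^iL)$ steps. Hence $E(\Xi_m)=O((L/m)^\gamma+\nu(L))$, and the choice of $L$ gives the claim.
\end{proof}

Every Wiener or parallel Wiener system with stable rational dynamics has $E_n=0$ for some $n$. For polynomial nonlinearities, part (a) then gives geometric convergence, without knowledge of the order and without a condition on the BLA. Part (b) shows that, for systems with exponentially decaying sensitivity, any polynomial rate of the optimal poles is attained up to a logarithm.

\section{Noise analysis}
\label{sec:noise}

We now replace the expectation in \eqref{eq:J} by finitely many measurements. An \emph{experiment} consists of applying a chosen input history and reading the output at time $0$.

\begin{assumption}
\label{as:exp}
Given its own input, the output of an experiment has a fixed law and is independent of all other inputs generated so far, of the randomness used to generate them, and of the earlier outputs. The output is scaled so that $\E\,y(0)^4\le1$ under Assumption~\ref{as:input}.
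\end{assumption}

This covers output and process noise of unknown color and distribution, provided that its realizations in different experiments are independent.

Let $L_0=\artanh r_L=\frac12\log(2e^L-1)\le L$. Draw $r$ from the density $1/(L_0(1-r^2))$ on $[0,r_L]$, and draw $u$ and $u'$. Apply the two inputs $u$ and $u_r$, and call the measured outputs $y$ and $y_r$. This one pair of experiments provides, for all candidate poles simultaneously, the statistic
\begin{equation}
\label{eq:stat}
\hat J(\lambda)=L_0\,y\,y_r\,Z_r(\lambda).
\end{equation}

\begin{lemma}
\label{lem:var}
Under Assumptions~\ref{as:input}--\ref{as:exp}, $\E\hat J(\lambda)=J_\Xi(\lambda)$ and $\E\hat J(\lambda)^2\le8L^2$, for every $\Xi$ and $\lambda$.
\end{lemma}

\begin{proof}
Given $r$, $u$, and $u'$, the product $yy_r$ has mean $S(u)S(u_r)$. This gives the first claim. For the second, fix $r$ and write $Z_r=\re(s\,\overline{x'})+r$, with $s=\sqrt{1-r^2}\,x-rx'$. As in Lemma~\ref{lem:W}, $x'$ is independent of $(u,y)$, and $s$ is independent of $(u_r,y_r)$. Both $s$ and $x'$ are centered complex-valued Gaussian variables with second absolute moment one, so their fourth absolute moments are at most $3$. Hence
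\[
\|yy_rZ_r\|_2\le\|yx'\|_4\|y_rs\|_4+\|y\|_4\|y_r\|_4\le\sqrt3+1<\sqrt8 . \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:data}
Let Assumptions~\ref{as:input}--\ref{as:exp} hold. Let $n\ge1$, $1\le d<\infty$, $L\ge1$, and $\epsilon,\delta,\beta\in(0,1]$, and put
\[
k=\big\lceil90nL\max\{1/\epsilon,\log(1/\delta)\}\big\rceil .
\]
The procedure can be carried out with
\[
O\Big(\frac{k\,n^2L^2}{\delta^2}\log\frac{kd}{\delta\beta}\Big)
\]
experiments so that it returns a set $\Xi$ of at most $4k$ poles that satisfies, with probability at least $1-\beta$,
\[
E(\Xi)\le(1+\epsilon)\big(E_{n,d}+\nu(L)\big)+2\delta .
\]
The constant in $O(\cdot)$ is absolute.
\end{theorem}

\begin{proof}
Start from the empty set, for which $E(\Xi_0)\le\E\,y(0)^2\le1$. Put $\zeta=\delta/(540n)$. Let $\mathcal G$ consist of the points of $\D_{n,d}$ whose real and imaginary parts are multiples of $\zeta/(4\sqrt2\,nd)$. Then $|\mathcal G|=O(n^4d^2/\delta^2)$. Rounding both coordinates towards zero maps each $\lambda\in\D_{n,d}$ to a point $\mu\in\mathcal G$ with $|\lambda-\mu|\le\zeta/(4nd)$. The orthogonal projections on $k_\lambda$ and $k_\mu$ differ in operator norm by
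\[
\sqrt{1-|\langle k_\lambda,k_\mu\rangle|^2}=\frac{|\lambda-\mu|}{|1-\bar\lambda\mu|}\le4nd\,|\lambda-\mu|\le\zeta .
\]
Since $\tr W\le1$, it follows that $|J_\Xi(\lambda)-J_\Xi(\mu)|\le\zeta$ for every $\Xi$.

At each of $2k$ steps, take $b=\lceil8\log(2k|\mathcal G|/\beta)\rceil$ groups of $\lceil32L^2/\zeta^2\rceil$ new pairs of experiments. For each $\mu\in\mathcal G$, average \eqref{eq:stat} within each group, and take the median of the $b$ averages. Let $\lambda_j$ be a grid point with the largest median.

Condition on the earlier steps. By Lemma~\ref{lem:var} and Chebyshev's inequality, a group average is off by more than $\zeta$ with probability at most $1/4$. By Hoeffding's inequality, the median is off by more than $\zeta$ with probability at most $e^{-b/8}$. A union bound over grid points and steps shows that, with probability at least $1-\beta$, all medians are accurate to within $\zeta$. On this event, Theorem~\ref{thm:main} applies with $\eta=3\zeta$, so that $90n\eta=\delta/2$. Since $M/k\le\epsilon\le1$ and $e^{-k/M}\le\delta$, \eqref{eq:main} gives the error bound. The number of experiments is $4kb\lceil32L^2/\zeta^2\rceil$, which is of the stated order because $k\ge n$.
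\end{proof}

For a system of degree $Q$, the choice $L=\log(4Q/\delta)$ makes $\nu(L)\le\delta/4$. The number of experiments is then polylogarithmic in $Q$ and $d$. By comparison, a Volterra model of degree $Q$ in $d$ input samples has $\binom{d+Q}{Q}$ coefficients. The computations consist of linear filtering, averaging, and a search over $\mathcal G$, so no local optimization is involved. Note that the size of $\mathcal G$ is polynomial in $d$, not logarithmic.

\begin{remark}
Steady state is an idealization. If every experiment starts from rest and lasts $T$ samples, the theorems apply without change to the conditional mean $S_T$ of the last output sample. Replacing $S_T$ by $S$ changes each $\sqrt{E(\Xi)}$ by at most $\|S-S_T\|_2$, since this quantity is the distance to a subspace. The earlier parts of $u$ and $u'$ then enter only through finitely many Gaussian filter states, which are drawn in the computer.
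\end{remark}

\section{Illustration}
\label{sec:ill}

The first example compares the procedure with repetition of the BLA poles. The second shows that no method based on independent Gaussian records can have the guarantee of Theorem~\ref{thm:data}.

\subsection{Example 1: a Hammerstein system}

For $0<\rho<1$, consider the system of unit output power
\[
y(t)=\sqrt{\frac{1-\rho^2}{2}}\;\sum_{l\ge0}\rho^l\,(h_1+h_2)\big(u(t-l-1)\big).
\]
Its BLA has the single pole $\rho$, which is the exact pole of the linear block. Let $\Xi$ consist of $m$ copies of $\rho$, and let $\Lambda=\operatorname{diag}(\sqrt{1-\rho^2}\,\rho^l)_{l\ge0}$. The quadratic part of the output has power $1/2$. Of this, the bank captures $\frac12\|P_\Xi\Lambda P_\Xi\|_{\mathrm{HS}}^2\le\frac12\tr(\Lambda^2P_\Xi)$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert-Schmidt norm. The operator $\Lambda^2$ is the average of the projections on $k_\lambda$ over the circle $|\lambda|=\rho$. By \eqref{eq:split}, \eqref{eq:blaschke}, and the bound $|1-\rho^2e^{\ii\theta}|\ge2\rho|\theta|/\pi$ for $|\theta|\le\pi$,
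\[
\tr(\Lambda^2P_\Xi)\le\frac1\pi\int_0^\infty\min\Big\{1,\frac{\pi^2m(1-\rho^2)^2}{4\rho^2\theta^2}\Big\}\dd\theta=\frac{\sqrt m\,(1-\rho^2)}{\rho}.
\]
An error of at most $1/4$ therefore requires $m\ge\rho^2/(4(1-\rho^2)^2)$ repetitions.

On the other hand, $n=\lceil3/(1-\rho^2)\rceil$ poles at the origin give $E_n\le\rho^{2n}\le e^{-3}$. By Corollary~\ref{cor:rates}(a) with $Q=2$ and $k=\lceil2M\rceil$, the proposed rule reaches an error below $1/4$ with $O(1/(1-\rho^2))$ poles. Its number of poles grows linearly with the time constant, whereas the number of repetitions of the BLA pole grows at least quadratically.

\subsection{Example 2: independent records}

Consider any method, possibly randomized, that uses mutually independent white Gaussian input records. It sees the inputs completely, together with $N$ noise-free output samples in total, taken at instants fixed in advance. The systems constructed below have randomly signed stripes, in the spirit of the lower bound of \citet{De2019}.

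\begin{theorem}
\label{thm:lower}
Let $m\ge1$, $L\ge4$, $p=24m$, and $d=8p(p+1)$. Suppose that such a method returns a set $\Xi$ of at most $m$ poles, and that $N\le e^{L/8}d^{-1/4}$. Then there is a Wiener system with $|y(t)|=1$, $E_{2,d}=0$, and $\nu(L)\le7e^{-L/4}$, for which $E(\Xi)\ge0.9$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
\emph{The linear blocks.} Let $\rho=1-1/d$ and $\lambda_i=\rho e^{\ii\pi i/(p+1)}$ for $i=1,\ldots,p$. Any two of the $2p$ points $\lambda_i,\bar\lambda_i$ differ in angle by at least $\pi/(p+1)$. The inner product of their kernels thus has modulus at most
\[
\frac{1-\rho^2}{2\rho\sin(\pi/(2p+2))}\le\frac{2(p+1)}{d}=\frac1{4p}.
\]
By Gershgorin's theorem, the Gram matrix of these kernels has its eigenvalues in $[1/2,3/2]$. Hence $\|k_{\lambda_i}+k_{\bar\lambda_i}\|^2\in[1,3]$. Let $v_i$ be this real vector, normalized to unit length. Its first coefficient is at least $d^{-1/2}$, and $\|\sum_ia_iv_i\|^2\le3\sum_i|a_i|^2$ for all $a_i$. Consequently $\sum_i\|P_\Xi v_i\|^2\le3m$ for every set of at most $m$ poles, and at most $p/4$ indices have $\|P_\Xi v_i\|^2>1/2$.

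\emph{The nonlinearities.} Let $\Delta=e^{-L/4}$. Divide the real line into cells $[l\Delta,(l+1)\Delta)$, and give each cell a sign $\sigma_l$. Let $f$ equal $\sigma_l$ on the left half of the cell and $-\sigma_l$ on the right half. The system $S=f(v_i\cdot u)$ has $E_{2,d}=0$.

To bound $\nu(L)$, write two standard normals with correlation $r_L$ as $X\pm Y$. Here $X$ and $Y$ are independent, $X$ has variance at least $1/2$, and $\E|Y|=e^{-L/2}/\sqrt\pi$. The values $f(X\pm Y)$ can differ only if $X$ is within $|Y|$ of a multiple of $\Delta/2$. The density of $X$ modulo $\Delta/2$ is at most $2/\Delta+1/\sqrt\pi\le3/\Delta$. Thus $\nu(L)\le12\,\E|Y|/\Delta\le7e^{-L/4}$.

Suppose that $\|P_\Xi v_i\|^2\le1/2$. Given the outputs of the bank, $v_i\cdot u$ then has a normal density $\varphi$ with variance at least $1/2$, and
\[
\Big|\int f\varphi\Big|\le\int|\varphi(x)-\varphi(x+\Delta/2)|\dd x\le\frac\Delta2\int|\varphi'|\le\frac{\Delta}{\sqrt\pi}.
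\]
Hence $E(\Xi)\ge1-\Delta^2/\pi>0.9$, whatever the signs are.

\emph{The data.} Draw $i$ and the signs $\sigma_l$ independently and uniformly. Among any two samples of the intermediate signal, one contains an input sample, with coefficient at least $d^{-1/2}$, that does not occur in the other. They therefore fall in the same cell with probability at most $\Delta\sqrt{d/(2\pi)}$. Since $N^2\Delta\sqrt d\le1$, all $N$ samples fall in different cells with probability at least $3/4$. Given $i$ and inputs for which this happens, the outputs are independent uniform signs.

The outputs can thus be coupled with uniform signs that are independent of $i$ and of the inputs, so that the two agree with probability at least $3/4$. When the method is run on these artificial outputs, its result is independent of $i$, and $\|P_\Xi v_i\|^2\le1/2$ holds with probability at least $3/4$. On the true outputs, $E(\Xi)\ge0.9$ therefore holds with probability at least $1/2$. This is an average over $i$ and the signs, so it holds for at least one choice of them.
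\end{proof}

Apply Theorem~\ref{thm:data} to this class with $n=2$, $\epsilon=1$, and $\delta=\beta=0.01$. It uses $m=4k=O(L)$ poles, so that $d=O(L^2)$. With $O(L^3\log L)$ experiments, it reaches an error of at most $14e^{-L/4}+0.02$ with probability $0.99$. For the same number of poles, independent records need at least a constant times $e^{L/8}/\sqrt L$ output samples.

\section{Conclusion}
\label{sec:concl}

Under white Gaussian excitation, the poles of a Wiener-Schetzen model can be selected without structural knowledge of the system and before any nonlinearity is estimated. The selected bank competes with the best bank of $n$ poles. The price is a tolerance in the error and a number of poles proportional to $nL$, where $L$ is logarithmic in the degree for a Volterra system. With a finite fourth moment and conditionally independent experiments, a number of paired experiments polynomial in $n$ and $L$ suffices, which is impossible with independent records.

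The constants have not been optimized. We do not know whether the factor $L$ in the number of poles can be removed at a comparable cost. Random-phase multisines are not covered, because the pairing \eqref{eq:pair} relies on the rotation invariance of Gaussian noise.

\appendix
\section{Proof of Lemma~\ref{lem:pole}}
\label{app:pole}

We may assume that $\Gamma$ is not empty. Write $\Theta=B_\Gamma$, let $\mathrm dA$ be area measure on $\D$ normalized to total mass one, and put
\[
\Omega=\{\lambda\in\D:|\Theta(\lambda)|^2\le\tfrac12\},\qquad
\kappa(\lambda)=\frac{1-|\Theta(\lambda)|^2}{1-|\lambda|^2}.
\]
For finite $d$, \eqref{eq:blaschke} gives $\kappa\le2nd$. Hence $\Omega\subset\D_{n,d}$, which is trivially true for $d=\infty$ as well. We show that
\begin{equation}
\label{eq:frame}
\|P_\Gamma g\|^2\le\frac{256}{9}\int_\Omega|\langle g,k_\lambda\rangle|^2\kappa(\lambda)^2\dd A(\lambda)\quad(g\in H^2),\qquad
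\int_\D\kappa^2\dd A\le\pi n .
\end{equation}
Apply the first inequality to $g=W^{1/2}q^l$ and sum over $l\ge0$. This gives
\[
\tr(WP_\Gamma)\le\frac{256}{9}\int_\Omega\langle Wk_\lambda,k_\lambda\rangle\,\kappa(\lambda)^2\dd A(\lambda).
\]
As $256\pi/9<90$, the lemma then follows from the second inequality.

\emph{First inequality in \eqref{eq:frame}.} Let $f=P_\Gamma g$. Since $f\perp\Theta H^2$, the function $\tilde f=\Theta\,\bar q\,\bar f$ on the unit circle belongs to $H^2$, and $\|\tilde f\|=\|f\|$. Moreover,
\[
\|f\|^2=\langle g,f\rangle=\frac1{2\pi\ii}\oint_{|q|=1}\frac{g\tilde f}{\Theta}\dd q .
\]
Let $\chi(a)=\frac83(1-|a|^2)$ for $|a|^2\le\frac12$, and $\chi(a)=0$ elsewhere. This is a radial probability density with respect to $\mathrm dA$. On the circle $|\Theta|=1$, so a geometric series gives $1/\Theta=\int\chi(a)(\Theta-a)^{-1}\dd A(a)$. For all but finitely many $a$, the zeros of $\Theta-a$ are simple. The residue theorem, which applies because $g\tilde f\in H^1$, and the substitution $a=\Theta(\lambda)$, with Jacobian $|\Theta'|^2$, give
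\[
\|f\|^2=\int\chi(a)\sum_{\Theta(\lambda)=a}\frac{g(\lambda)\tilde f(\lambda)}{\Theta'(\lambda)}\dd A(a)
=\frac83\int_\Omega(1-|\lambda|^2)\,\kappa\,g\,\tilde f\,\overline{\Theta'}\dd A .
\]
By the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:cs}
\|f\|^4\le\frac{64}{9}\int_\Omega|\langle g,k_\lambda\rangle|^2\kappa^2\dd A\;\int_\D(1-|\lambda|^2)|\tilde f\,\Theta'|^2\dd A .
\end{equation}
Every $v\in H^2$ satisfies
\[
\int_\D(1-|\lambda|^2)|v'|^2\dd A=\sum_{l\ge1}\frac{l}{l+1}|v_l|^2\le\|v\|^2 .
\]
Since $\tilde f\Theta'=(\tilde f\Theta)'-\tilde f'\Theta$ and $|\Theta|\le1$ in $\D$, the last integral in \eqref{eq:cs} is at most $4\|f\|^2$. This proves the first inequality.

\emph{Second inequality in \eqref{eq:frame}.} Let $(p_{il})$ be the matrix of $P_\Gamma$ in the basis $1,q,q^2,\ldots$ Then $\sum_{i,l}|p_{il}|^2=\tr P_\Gamma\le n$, and \eqref{eq:split} gives $\kappa(\lambda)=\sum_{i,l}p_{il}\lambda^i\bar\lambda^l$. For $s\in\mathbb Z$, let $c^{(s)}_0,c^{(s)}_1,\ldots$ be the entries on the diagonal $i-l=s$. Integration in polar coordinates gives
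\[
\int_\D\kappa^2\dd A=\sum_{s\in\mathbb Z}\ \sum_{i,l\ge0}\frac{c^{(s)}_i\,\overline{c^{(s)}_l}}{i+l+|s|+1}
\le\pi\sum_{s\in\mathbb Z}\sum_{i\ge0}|c^{(s)}_i|^2\le\pi n ,
\]
where we used Hilbert's inequality $\sum_{i,l\ge0}|c_i||c_l|/(i+l+1)\le\pi\sum_{i\ge0}|c_i|^2$. \qed

\end{document}
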